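# A Sharp Competitive Ratio for Inference and Regret under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit experiment should estimate the value of every treatment while limiting the use of inferior ones. Lin, Ham and Bojinov (2026) combine these goals in a weighted sum of root mean squared error and average regret. For identically distributed rewards, they attain the $N^{-1/3}$ rate of a complete-information oracle over $N$ rounds. We determine how closely the oracle can be approached when rewards drift. Rewards lie in $[0,1]$ and are independent across rounds. Their distributions are fixed in advance but otherwise arbitrary, which covers fixed potential outcomes. The oracle may choose a different allocation on each of $S$ blocks of time.

We give a policy with closed-form updates and unbiased estimators that wraps around an existing bandit algorithm. Fix the number of arms and the objective weight. With Exp3.S as the wrapped algorithm and step sizes tuned to $N$ and $S$, the loss on every instance is at most $(9/8)^{1/3}\approx1.04$ times the oracle's, plus $O(\sqrt{S/N}\log N)$. No smaller factor is possible with an $o(N^{-1/3})$ remainder, even with one block, a known horizon and arbitrary estimators. For large $S$, the remainder is optimal up to the logarithm. If the experimenter is told one scalar summary per arm, the factor can be brought arbitrarily close to one.

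## 1 Introduction

Online experiments run for weeks or months. During that time the mix of users changes, novelty wears off, and the best treatment may be overtaken by another. Such variation is a main obstacle to adaptive experimentation in practice (Qin and Russo, 2022; Fiez et al., 2024). Uniform sampling is protected against it, because every arm is observed at the same rate throughout. An adaptive design gives up that protection.

Lin, Ham and Bojinov (2026), henceforth LHB, score an experiment by a weighted sum of the armwise root mean squared errors (RMSE) and the average regret. An oracle that knows the variances and gaps, and uses the best fixed allocation, has loss of order $N^{-1/3}$. LHB propose three policies with this rate. Two of them add exploration to an existing regret minimizer, which makes them easy to deploy. Their guarantees leave the constant unspecified and assume that reward distributions never change.

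The second restriction matters. Suppose arm 1 always pays $1$, while arm 2 pays $0$ in the first half of the experiment and $1/2$ in the second. Exploration with probability proportional to $t^{-1/3}$ places a fraction $1-2^{-2/3}$ of its pulls in the second half. The mean of these observations tends to about $0.185$, whereas the average reward of arm 2 is $0.25$. Inverse-propensity weighting removes this bias, but it does not say how much to explore. The right amount depends on variances and gaps over the whole horizon, and early data need not predict either. This leads to our question.

> *If rewards can change arbitrarily over time, how close can a feasible experiment come to the oracle's joint loss on every instance?*

For rewards in $[0,1]$ that are independent across rounds and do not react to the assignments, the answer is the factor

$$\rho^\star:=(9/8)^{1/3}=1.0400\ldots,$$

up to terms of smaller order than $N^{-1/3}$. It is the same for every number of arms $K\ge2$ and every weight on inference.

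We attain it with the Drift-Adaptive Rate Policy (DARP). For each arm, DARP keeps the regret spent on exploration proportional to the current standard error. It calls an arbitrary bandit algorithm for exploitation, and that algorithm's regret enters the guarantee additively. Theorem 1 compares DARP with a stronger oracle than that of LHB, one that reallocates on each of $S$ blocks whose endpoints DARP does not know. With suitable tuning, the remainder is $o(N^{-1/3})$ whenever $S=o(N^{1/3}/\log^2N)$.

Theorem 2 shows that no policy has a smaller factor, whatever estimators it uses. The obstruction is one unknown number per arm: the sum over time of its standard deviation times the square root of its gap. Theorem 3 shows that, given these numbers, DARP attains any factor above one.

Section 2 sets up the problem. Section 3 presents the oracle and DARP, and Section 4 gives the lower bounds and the result with side information. Section 5 concludes. Proofs are in the appendices.

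### Related Literature

**Inference and Regret in Stationary Bandits.** Erraqabi et al. (2017) introduced a weighted reward–error objective. Simchi-Levi and Wang (2025) describe the Pareto frontier between regret and estimation error in terms of rates. Ma, Cai and Wei (2026) characterize the tradeoff with confidence-interval length up to constants. Our objective, and the idea of building around an existing regret minimizer, are taken from LHB.

**Nonstationary and Design-Based Experiments.** Liang and Bojinov (2023) mix any bandit algorithm with a Bernoulli design on a deterministic schedule, and obtain anytime-valid inference for fixed potential outcomes. Simchi-Levi, Wang and Zheng (2023) find optimal rates under linear trends. Sahu and Wells (2026) do so for current effects under smooth drift. Dai, Gradu and Harshaw (2023), Noarov et al. (2025) and Chen et al. (2025) compete with the Neyman allocation on fixed outcomes, with variance as the only objective. We know of no earlier sharp comparison with the joint inference–regret oracle under drift.

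**Online Algorithms.** We borrow several ideas. Balancing two accumulated costs is familiar from rent-or-buy problems and inventory control (Karlin et al., 1988; Levi et al., 2007). One part of DARP is an exponential weight with a floor, in the spirit of Herbster and Warmuth (1998) and Auer et al. (2002). Using negative regret to pay for exploration appears in Auer and Chiang (2016) and Qian and Wei (2026). Our estimator is the augmented inverse-propensity estimator (Robins, Rotnitzky and Zhao, 1994), which Hadad et al. (2021) study under decaying propensities. The lower bound ends with a weighted Hardy inequality with negative exponent, of the type due to Knopp (1928). We prove the form that we need.

## 2 Problem Formulation and Notation Setup

There are $K\ge2$ arms and $N$ rounds. An *instance* is a sequence of independent random vectors $Y_t\in[0,1]^K$ of potential rewards, with means $\mu_{t,i}$. Identically distributed vectors give the stochastic bandit. Deterministic vectors give the design-based model, also known as the oblivious adversarial bandit.

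In round $t$, a policy $\pi$ chooses an arm $I_t$ using the past and its own randomness, and observes $X_t=Y_{t,I_t}$. At the end it reports estimates $\hat\mu_i$ of

$$\bar\mu_i:=\frac1N\sum_{t=1}^N\mu_{t,i}.$$

We treat the estimators as part of $\pi$ and write $\mathrm{MSE}(i,\pi):=\mathbb E(\hat\mu_i-\bar\mu_i)^2$.

Let $\mathcal B$ be a partition of $[N]$ into $S$ intervals, called blocks. The partition only specifies the benchmark, and rewards need not be stationary within a block. For $b\in\mathcal B$ put

$$\mu_{b,i}:=\frac1{|b|}\sum_{t\in b}\mu_{t,i},\qquad \sigma_{b,i}^2:=\frac1{|b|}\sum_{t\in b}\mathbb E(Y_{t,i}-\mu_{b,i})^2,\qquad \Delta_{b,i}:=\max_j\mu_{b,j}-\mu_{b,i}.$$

Regret is measured against the best arm of each block, and may be negative:

$$R_N(\pi):=\sum_{b\in\mathcal B}|b|\max_j\mu_{b,j}-\mathbb E\sum_{t=1}^N\mu_{t,I_t}.$$

For a weight $\lambda\in(0,1)$, the joint loss is

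$$\mathcal J_N(\pi):=\lambda\sum_{i=1}^K\sqrt{\mathrm{MSE}(i,\pi)}+(1-\lambda)\frac{R_N(\pi)}N .$$

For identically distributed rewards this is the objective of LHB. With $\kappa:=\lambda/(2(1-\lambda))$, it can be written as

$$\frac{N}{1-\lambda}\mathcal J_N(\pi)=2\kappa\sum_iN\sqrt{\mathrm{MSE}(i,\pi)}+R_N(\pi).\tag{1}$$

We write $z_+=\max(z,0)$, $z_-=(-z)_+$, and $\|\cdot\|_p$ for the $L^p$ norm. Subscripts on a constant $C$ list the quantities on which it depends.

## 3 Adaptive Design for Inference and Regret under Drift

### 3.1 Oracle Benchmark

The oracle knows every $\sigma_{b,i}$ and $\Delta_{b,i}$. It assigns a fraction $p_{b,i}$ of block $b$ to arm $i$, where each $p_b$ is a probability vector. We define its loss as

$$\mathcal J_N^\star:=\inf_{p}\left\{\frac\lambda N\sum_i\sqrt{\sum_b\frac{|b|\sigma_{b,i}^2}{p_{b,i}}}+\frac{1-\lambda}N\sum_{b,i}|b|\,p_{b,i}\Delta_{b,i}\right\},\tag{2}$$

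with $0/0=0$. If rewards are identically distributed within blocks, the expression in braces is the loss of stratified sample means, ignoring rounding. For $S=1$ it is LHB's fixed-allocation benchmark.

The benchmark depends essentially on one number per arm. Define

$$W_i:=\sum_{b\in\mathcal B}|b|\,\sigma_{b,i}\sqrt{\Delta_{b,i}},\qquad \mathcal L_N(W):=\frac{3(1-\lambda)}N\sum_i(\kappa W_i)^{2/3}.$$

**Lemma 1 (Oracle value).** *For every instance and partition,*

$$\mathcal L_N(W)\le\mathcal J_N^\star\le\mathcal L_N(W)+K^{3/2}N^{-1/2}.$$

The proof is in Appendix B.1. We call $W_i$ the *difficulty* of arm $i$. It grows only while the arm is both noisy and inferior. When some $W_i$ is of order $N$, the oracle's loss is of order $N^{-1/3}$.

### 3.2 DARP: Drift-Adaptive Rate Policy

An informal calculation motivates the policy. For one arm, let $Q$ be the standard error of its estimated total reward, and let $B$ be the regret spent exploring it. The arm contributes $2\kappa Q+B$ to (1). One round of exploration with probability $x$ adds about $\sigma^2/x$ to $Q^2$ and $x\Delta$ to $B$. Whatever $x$ is,

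$$d(Q^2)\,dB=(dW)^2 .$$

The oracle finishes with $B=\kappa Q$ and $\kappa Q^3=W^2$. A feasible policy does not know how much difficulty remains, so it might keep $B=\kappa Q$ at all times. Then $\sqrt{2\kappa Q}\,dQ=dW$, which integrates to $\kappa Q^3=\frac98W^2$. Its loss is therefore $\rho^\star$ times the oracle's.

DARP maintains this balance by feedback. A slow exploration rate $s$ rises when the estimated standard error grows, and falls when exploration is charged for regret.

There is one complication. Under drift, an arm can outperform the exploitation algorithm for a long time, so that exploring it has negative cost. A second, fast rate $f$ collects these gains. The slow rate is charged only when $f$ reaches its floor, which makes the charges nonnegative.

---

**Algorithm 1: Drift-Adaptive Rate Policy (DARP)**

**Input:** a bandit algorithm $\mathrm{ALG}$; nonincreasing step sizes with $\bar x/t\le\eta_t\le\bar x$, where $\bar x:=1/(4K)$; a balance parameter $\gamma>0$; offsets $Q_{0,i}\ge0$. The defaults are $\gamma=\kappa$ and $Q_{0,i}=0$.

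Set $m_{1,i}=1/2$ and $s_{1,i}=f_{1,i}=\bar x$. For $t=1,2,\dots$:

1. Obtain an arm $a_t$ from $\mathrm{ALG}$, and set $x_{t,i}=s_{t,i}+f_{t,i}$.
2. Use a fresh uniform variable to select one of the following. All indicators not mentioned are zero.
   - With probability $1/2$, set $D_t=1$ and pull $a_t$.
   - With probability $x_{t,i}$, for each $i$, set $Z_{t,i}=1$ and pull $i$.
   - With the remaining probability, pull $a_t$.
3. Observe $X_t$, and report $D_tX_t$ to $\mathrm{ALG}$ as the reward of $a_t$.
4. For each arm, with the index $i$ suppressed, compute

$$r_t=\frac{Z_t(X_t-m_t)}{x_t},\qquad m_{t+1}=m_t+\eta_tr_t,\qquad Q_t=\sqrt{Q_{t-1}^2+r_t^2},$$

$$d_t=2D_tX_t-\frac{Z_tX_t}{x_t},\qquad \tilde f_t=f_te^{-\eta_td_t},\qquad f_{t+1}=\min\{\bar x,\max\{\eta_t,\tilde f_t\}\},$$

$$\ell_t=\frac1{\eta_t}\Big(\log\frac{\eta_t}{\tilde f_t}\Big)_+,\qquad s_{t+1}=\min\Big\{\bar x,\ \frac{s_t\,e^{\eta_t(Q_t-Q_{t-1})}}{1+\eta_ts_t\ell_t/\gamma}\Big\}.$$

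**Output** after $N$ rounds: $\hat\mu_i=N^{-1}\sum_{t\le N}(m_{t,i}+r_{t,i})$.

---

Step 2 is well defined because $\sum_ix_{t,i}\le1/2$. Apart from the call to $\mathrm{ALG}$, a round takes $O(K)$ operations.

From its own point of view, $\mathrm{ALG}$ runs without interruption on the instance $(D_tY_t)$, where the $D_t$ are independent fair coins. Let $R_N^{\mathrm{ALG}}$ be its regret on that instance with respect to $\mathcal B$. Also let

$$H_N:=\sum_{t=1}^N\eta_t+\frac S{\eta_N}.$$

**Theorem 1 (DARP).** *Run Algorithm 1 with the default parameters. For every instance, horizon $N$ and partition $\mathcal B$, the estimators are unbiased and*

$$\mathcal J_N(\pi^{\rm DARP})\le\Big(\frac98\Big)^{1/3}\mathcal J_N^\star+\frac{2(R_N^{\mathrm{ALG}})_+}N+C_\lambda K^2\,\frac{H_N\log(eN)}N .$$

The proof is in Appendix B.2. The theorem needs no lower bound on gaps or variances, and no unique best arm. The choice $\eta_t=\bar x/\sqrt t$ uses neither the horizon nor the partition. For fixed $K$ and $\lambda$, it makes the last term $O(S\log N/\sqrt N)$. Tuning improves the dependence on $S$.

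**Corollary 1.** *Fix $1\le S_0\le N$. Take $\eta_t=\bar x\min\{1,\sqrt{S_0/t}\}$, and let $\mathrm{ALG}$ be Exp3.S tuned to $(N,S_0)$. For every instance and every partition into at most $S_0$ blocks,*

$$\mathcal J_N(\pi^{\rm DARP})\le\Big(\frac98\Big)^{1/3}\mathcal J_N^\star+C_\lambda K^3\sqrt{\frac{S_0}N}\,\log(eN).$$

## 4 Limits of Adaptive Design under Drift

### 4.1 Lower Bounds

The factor $\rho^\star$ cannot be reduced by a different sampling rule or by biased estimation.

**Theorem 2 (Sharpness of the factor).** *Fix $K\ge2$, $\lambda\in(0,1)$ and $0<\rho<(9/8)^{1/3}$, and take $S=1$. There are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every policy $\pi$, some instance satisfies*

$$\mathcal J_N(\pi)\ge\rho\,\mathcal J_N^\star+cN^{-1/3}.$$

*The policy may depend on $N$. The instance can be chosen from either of two classes: deterministic arrays with entries in $\{0,\frac12,1\}$, or piecewise identically distributed rewards whose number of pieces is bounded in terms of $\rho$.*

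The proof is in Appendix B.3. In the hard instances, arm 1 is best in every round, so identifying it is not the issue. Arm 2 is noisy and inferior until an unknown time, after which all arms become identical. The policy must be nearly balanced at every time when this could happen. The mean of arm 2 also shifts slightly from period to period, so early observations cannot stand in for later ones.

For fixed $K$ and $\lambda$, Corollary 1 and Theorem 2 together show that $\rho^\star$ is the smallest $\rho$ for which $\mathcal J_N\le\rho\mathcal J_N^\star+o(N^{-1/3})$ can hold uniformly over instances. The dependence on the number of blocks is also unavoidable.

**Proposition 1 (Sharpness of the remainder).** *Let $\mathcal B$ consist of $S$ blocks of equal length. For every policy there is an instance with*

$$\mathcal J_N(\pi)\ge\frac{1-\lambda}{32}\sqrt{\frac SN}\qquad\text{and}\qquad\mathcal J_N^\star\le\frac{S^{1/6}}{\sqrt N}.$$

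The proof is in Appendix B.4. Whatever constant multiplies the oracle's loss, a remainder of order $\sqrt{S/N}$ is therefore needed once $S$ is large enough.

### 4.2 Side Information on Total Difficulty

The oracle knows when each arm is noisy and when it is costly. The next result shows that this timing can be learned at no first-order cost. Only the totals $W_i$ need to be supplied.

**Theorem 3 (One number per arm).** *Fix $\varepsilon>0$ and $\bar W_1,\dots,\bar W_K\ge0$. There are parameters $\gamma$ and $Q_{0,i}$, depending only on $(\lambda,\varepsilon,\bar W)$, with the following property. For every instance, horizon and partition such that $W_i\le\bar W_i$ for all $i$,*

$$\mathcal J_N(\pi^{\rm DARP})\le(1+\varepsilon)\mathcal L_N(\bar W)+\frac{2(R_N^{\mathrm{ALG}})_+}N+C_{\lambda,\varepsilon}K^2\,\frac{H_N\log(eN)}N .$$

*If $\bar W=W$, the first term is at most $(1+\varepsilon)\mathcal J_N^\star$.*

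The proof, in Appendix B.5, gives the parameters explicitly.

## 5 Discussion

With bounded rewards that do not react to past assignments, an experiment can come within about four percent of the joint oracle, to first order, without assuming stationarity. It can do so with unbiased estimates and an existing adversarial bandit algorithm. No design has a better uniform factor.

These guarantees concern the weighted sum, and do not compare each component separately with the oracle's. They also require bounded rewards, whereas LHB allow sub-Gaussian ones. We have not optimized the remainder or run simulations. For fixed $S$, the remainder is smaller than $N^{-1/3}$ only by a factor of order $N^{-1/6}\log N$, so it may matter at practical sample sizes. Delayed feedback and carryover effects are natural next questions.

## Appendix A: Technical Lemmas

Fix an instance, a horizon and a partition, and run DARP with arbitrary $\gamma$ and offsets. We suppress the arm index where possible. For a sequence $z_t$, write $z(b):=\sum_{t\in b}z_t$. Let $\mathcal F_{t-1}$ contain the first $t-1$ rounds and $a_t$. Define

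$$v_t:=s_tr_t^2,\qquad u_t:=\frac1{\eta_t}\Big(\log\frac{\tilde f_t}{\bar x}\Big)_+,\qquad P:=\sum_{t\le N}s_t(Q_t-Q_{t-1}),\qquad\Lambda:=1+\log\big(N(1+1/\gamma)\big).$$

The updates have the following immediate properties.

- We have $\eta_t\le f_t\le\bar x$, so $x_t\ge s_t+\eta_t$. Hence $m_t\in[0,1]$ and $0\le Q_t-Q_{t-1}\le|r_t|\le1/\eta_t$.
- We have $-1/\eta_t\le d_t\le2$ and $0\le\ell_t\le(d_t)_+$. If $Q_t>Q_{t-1}$, then $D_t=0$ and so $\ell_t=0$.
- We have $1/s_{t+1}\le1/s_t+2\eta_t/\gamma$ and $f_{t+1}\ge\bar x/t$. Hence $s_t,f_t\in[\bar xe^{-\Lambda},\bar x]$ for $t\le N+1$.
- We have $H_N\ge N\eta_N+1/\eta_N\ge2\sqrt N$.

**Lemma A.1 (Summation by parts).** *If $z_j,\dots,z_{k+1}$ lie in an interval of length $L$ and $c_t\ge0$, then*

$$\sum_{t=j}^kc_t(z_t-z_{t+1})\le L\Big(c_j+\sum_{t=j}^{k-1}(c_{t+1}-c_t)_+\Big).$$

*In particular, $\big|\sum_{t=j}^k(z_t-z_{t+1})/\eta_t\big|\le L/\eta_N$ for $k\le N$.*

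*Proof.* Translate the interval to $[0,L]$. The sum equals $c_jz_j+\sum_{t=j}^{k-1}(c_{t+1}-c_t)z_{t+1}-c_kz_{k+1}$, which gives the first claim. For the second, apply the first to $z$ and to $-z$. ∎

**Lemma A.2 (Estimation).** *The estimator $\hat\mu_i$ is unbiased, and*

$$N^2\mathrm{MSE}(i,\pi)\le\mathbb EQ_N^2-Q_0^2,\qquad\|v(b)\|_2^{1/2}\le\sigma_b\sqrt{|b|}+\eta_N^{-1/2},\qquad\|P\|_2\le2\sqrt{\bar xN}.$$

*Proof.* The variables $m_t+r_t-\mu_t$ are martingale differences, with conditional variance at most $\mathbb E[r_t^2\mid\mathcal F_{t-1}]$. This gives unbiasedness and the first bound.

Put $\alpha_t=\eta_tZ_t/x_t\in[0,1]$. Then $m_{t+1}=(1-\alpha_t)m_t+\alpha_tY_t$, so

$$(m_{t+1}-\mu_b)^2=(1-\alpha_t)(m_t-\mu_b)^2+\alpha_t(Y_t-\mu_b)^2-\alpha_t(1-\alpha_t)(Y_t-m_t)^2 .$$

Since $s_t\le x_t-\eta_t$, we have $\eta_tv_t\le\alpha_t(1-\alpha_t)(Y_t-m_t)^2$. Lemma A.1 now gives

$$v(b)\le\sum_{t\in b}\frac{Z_t}{x_t}(Y_t-\mu_b)^2+\frac1{\eta_N}.$$

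The $t$-th summand has the deterministic conditional mean $\mathbb E(Y_t-\mu_b)^2$. Its conditional variance is at most this mean divided by $\eta_N$. With $V=|b|\sigma_b^2$, it follows that

$$\|v(b)\|_2\le V+\sqrt{V/\eta_N}+1/\eta_N\le(\sqrt V+\eta_N^{-1/2})^2 .$$

Finally, whenever $v_t>0$ we have $s_t(Q_t-Q_{t-1})\le v_t/Q_t$ and $Q_t^2\ge v([t])/\bar x$. Summing over these rounds,

$$P\le\sqrt{\bar x}\sum_t\frac{v_t}{\sqrt{v([t])}}\le2\sqrt{\bar x\,v([N])}.$$

The last claim follows from $\mathbb Ev_t\le\mathbb E[Z_t/x_t]=1$. ∎

**Lemma A.3 (Cost of exploration).** *For each arm,*

$$\mathbb E\sum_{t\le N}x_td_t\le\gamma(\mathbb EQ_N-Q_0)-\bar x\,\mathbb Eu([N])+C_\gamma\Lambda H_N .$$

*Proof.* We treat the two parts of $x_t=f_t+s_t$ separately.

*Fast rate.* Since $e^{-z}\le1-z+z^2$ for $z\ge-1$,

$$f_td_t\le\frac{f_t-\tilde f_t}{\eta_t}+\eta_tf_td_t^2 .$$

The clipping step satisfies

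$$f_{t+1}-\tilde f_t=\eta_t(1-e^{-\eta_t\ell_t})-\bar x(e^{\eta_tu_t}-1)\le2\eta_t^2-\bar x\eta_tu_t .$$

Also $\mathbb E[f_td_t^2\mid\mathcal F_{t-1}]\le f_t(2+1/x_t)\le2$. By Lemma A.1,

$$\mathbb E\sum_tf_td_t\le\frac{\bar x}{\eta_N}+4\sum_t\eta_t-\bar x\,\mathbb Eu([N]).$$

*Slow rate.* The update of $f$ can be written as

$$d_t=\ell_t-u_t+\frac1{\eta_t}\log\frac{f_t}{f_{t+1}}.\tag{3}$$

Since $u_t\ge0$,

$$\sum_ts_td_t\le\sum_ts_t\ell_t+\sum_t\frac{s_t}{\eta_t}\log\frac{f_t}{f_{t+1}}.\tag{4}$$

Take logarithms in the update of $s$, and use $\log(1+z)\ge z-z^2/2$ for $z\ge0$. This gives

$$s_t\ell_t\le\gamma(Q_t-Q_{t-1})+\frac\gamma{\eta_t}\log\frac{s_t}{s_{t+1}}+\frac{\eta_t}\gamma .$$

By Lemma A.1, the first sum on the right of (4) is at most $\gamma(Q_N-Q_0)+C_\gamma\Lambda H_N$.

For the second sum, $e^z\le1+2z$ on $[0,1]$ implies

$$\frac{s_{t+1}}{\eta_{t+1}}-\frac{s_t}{\eta_t}\le\bar x\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)+2s_t(Q_t-Q_{t-1}).$$

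Lemma A.1 with $c_t=s_t/\eta_t$ therefore bounds that sum by $\Lambda(\bar x/\eta_N+2P)$. Lemma A.2 gives $\mathbb EP\le H_N$. Adding the fast and slow bounds completes the proof. ∎

The next lemma is a rigorous form of the relation $\sqrt{2\gamma Q}\,dQ=dW$.

**Lemma A.4 (Growth of the standard error).** *Let $\widehat W:=\sum_b\sqrt{v(b)\ell(b)}$. On every sample path,*

$$Q_N\le\Big(Q_0^{3/2}+\sqrt{\tfrac9{8\gamma}}\,\widehat W\Big)^{2/3}+\frac32\Big(\frac{S\Lambda+2}{\eta_N}+\frac{eP}{\bar x}\Big).$$

*Proof.* Fix a block $b$ and a number $c>0$. Define

$$\psi(z,q):=\min\{\sqrt q,\ c/z\},\qquad\Psi(s,q):=\int_{\bar xe^{-\Lambda}}^s\psi(z,q)\frac{dz}z,\qquad\Psi_t:=\Psi(s_t,Q_{t-1}).$$

The function $\Psi$ is nondecreasing in both arguments, and $0\le\Psi_t\le\Lambda\sqrt{Q_N}$ for $t\le N+1$. We claim that

$$\int_{Q_{t-1}}^{Q_t}\!\sqrt q\,dq\le\frac{v_t}{8c}+\frac{c\ell_t}\gamma+\frac{\Psi_{t+1}-\Psi_t}{\eta_t}+\frac1{\eta_N}\int_{Q_{t-1}}^{Q_t}\!\frac{dq}{\sqrt q}+\frac{e\sqrt{Q_N}}{\bar x}s_t(Q_t-Q_{t-1}).\tag{5}$$

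*Case 1: $Q_t=Q_{t-1}$.* The left side is zero, and $1/s_{t+1}=1/s_t+\eta_t\ell_t/\gamma$. Thus

$$\Psi_t-\Psi_{t+1}\le\int_{s_{t+1}}^{s_t}\frac{c\,dz}{z^2}=\frac{c\eta_t\ell_t}\gamma,$$

which proves (5).

*Case 2: $Q_t>Q_{t-1}$ and $s_{t+1}=\bar x$.* Here $\Psi_{t+1}\ge\Psi_t$ and $s_t\ge\bar x/e$. The last term of (5) alone bounds the left side.

*Case 3: $Q_t>Q_{t-1}$ and $s_{t+1}<\bar x$.* Here $\ell_t=0$. The curve $z(q)=s_te^{\eta_t(q-Q_{t-1})}$ runs from $s_t$ to $s_{t+1}$ as $q$ runs from $Q_{t-1}$ to $Q_t$. Monotonicity in $q$ and a change of variable give

$$\frac{\Psi_{t+1}-\Psi_t}{\eta_t}\ge\int_{Q_{t-1}}^{Q_t}\psi(z(q),q)\,dq .$$

On this range $q(q-Q_{t-1})\le r_t^2\le\eta_t^{-2}$. Hence

$$\psi(z(q),q)\ge e^{-\eta_t(q-Q_{t-1})}\psi(s_t,q)\ge\psi(s_t,q)-\eta_t(q-Q_{t-1})\sqrt q\ge\psi(s_t,q)-\frac1{\eta_N\sqrt q}.$$

The arithmetic–geometric mean (AM–GM) inequality gives $\psi(s_t,q)\ge\sqrt q-s_tq/(4c)$. The integral of $s_tq/(4c)$ over the range is $v_t/(8c)$. This proves (5).

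Now sum (5) over $t\in b$. By Lemma A.1, the terms in $\Psi$ total at most $\Lambda\sqrt{Q_N}/\eta_N$, whatever $c$ is. The inequality holds on each path for every $c$, so we may minimize:

$$\inf_{c>0}\Big\{\frac{v(b)}{8c}+\frac{c\,\ell(b)}\gamma\Big\}=\sqrt{\frac{v(b)\ell(b)}{2\gamma}} .$$

Summing over blocks gives

$$\frac23\big(Q_N^{3/2}-Q_0^{3/2}\big)\le\frac{\widehat W}{\sqrt{2\gamma}}+\sqrt{Q_N}\Big(\frac{S\Lambda+2}{\eta_N}+\frac{eP}{\bar x}\Big).$$

For nonnegative numbers, $Q^{3/2}\le y^{3/2}+z\sqrt Q$ implies $Q\le y+z$. Indeed, if $Q>y$, divide by $\sqrt Q$. The lemma follows. ∎

**Lemma A.5 (Combined bound).** *Let $q_i:=\big(Q_{0,i}^{3/2}+\sqrt{9/(8\gamma)}\,W_i\big)^{2/3}$. There is a number $\mathcal E\ge0$ such that $\|Q_{N,i}\|_2\le q_i+\mathcal E$ for all $i$ and, for every $\omega\ge0$,*

$$R_N(\pi)+\omega K\mathcal E\le\gamma\sum_i(q_i-Q_{0,i})+2(R_N^{\mathrm{ALG}})_++C_{\gamma,\omega}K^2H_N\log(eN).$$

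*Proof.* Define

$$g_b:=|b|\max_j\mu_{b,j}-\mathbb E\sum_{t\in b}\mu_{t,a_t},\qquad g:=\sum_bg_b,\qquad G:=\sum_b(g_b)_-,\qquad U:=\sum_i\mathbb Eu_i([N]).$$

The instance seen by $\mathrm{ALG}$ has means $\mu_{t,i}/2$, so $g=2R_N^{\mathrm{ALG}}$. Since $\mathbb E[d_{t,i}\mid\mathcal F_{t-1}]=\mu_{t,a_t}-\mu_{t,i}$,

$$R_N(\pi)=g+\sum_i\mathbb E\sum_tx_{t,i}d_{t,i}.\tag{6}$$

The same identity gives $\mathbb Ed_i(b)=|b|\Delta_{b,i}-g_b$. Then (3) and Lemma A.1 yield

$$0\le\mathbb E\ell_i(b)\le|b|\Delta_{b,i}-g_b+\mathbb Eu_i(b)+\Lambda/\eta_N.\tag{7}$$

*Standard errors.* By the Minkowski and Hölder inequalities and Lemma A.2,

$$\|\widehat W_i\|_{4/3}\le\sum_b\|v_i(b)\|_2^{1/2}\,(\mathbb E\ell_i(b))^{1/2}\le\sum_b\big(\sigma_{b,i}\sqrt{|b|}+\eta_N^{-1/2}\big)(\mathbb E\ell_i(b))^{1/2}.$$

Since $\ell_t\le2$, the terms with $\eta_N^{-1/2}$ sum to at most $\sqrt{2NS/\eta_N}$. For the others, use (7), subadditivity of the square root, and Cauchy–Schwarz with $\sum_b|b|\sigma_{b,i}^2\le N$. We obtain

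$$\|\widehat W_i\|_{4/3}\le W_i+\sqrt{N(G+U)}+3\sqrt{N\Lambda H_N}.$$

Take $L^2$ norms in Lemma A.4. Use $\|X^{2/3}\|_2=\|X\|_{4/3}^{2/3}$, subadditivity of $z^{2/3}$, the bound on $\|P\|_2$, and $N\le H_N^2$. This gives $\|Q_{N,i}\|_2\le q_i+\mathcal E$ with

$$\mathcal E:=C_\gamma\Big[\big(N(G+U)\big)^{1/3}+\sqrt K\,\Lambda H_N\Big].$$

*Regret.* The quantity $G+U$ may be large, but in that case it lowers the regret. Apply (7) to a best arm of each block, and sum the resulting bounds on $(g_b)_+$:

$$g+G=\sum_b(g_b)_+\le U+\Lambda H_N .$$

Writing $g=(1-\bar x/2)g+(\bar x/2)g$, we deduce

$$g-\bar xU\le g_+-\frac{G+U}{8K}+\Lambda H_N .$$

Together with (6) and Lemma A.3, this gives

$$R_N(\pi)+\omega K\mathcal E\le\gamma\sum_i(q_i-Q_{0,i})+g_++(\gamma+\omega)K\mathcal E-\frac{G+U}{8K}+C_\gamma K\Lambda H_N .$$

For any constant $C$, the supremum of $CK(Ny)^{1/3}-y/(8K)$ over $y\ge0$ is a constant multiple of $K^2\sqrt N$. Substituting the definition of $\mathcal E$ completes the proof. ∎

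## Appendix B: Proofs of Main Results

### B.1 Proof of Lemma 1

For an allocation $p$, put $A_i=\sum_b|b|\sigma_{b,i}^2/p_{b,i}$ and $B_i=\sum_b|b|p_{b,i}\Delta_{b,i}$. We may assume every $A_i$ is finite. The objective in (2) equals

$$\frac{1-\lambda}N\sum_i(2\kappa\sqrt{A_i}+B_i).$$

Cauchy–Schwarz gives $A_iB_i\ge W_i^2$, and AM–GM gives $2\kappa\sqrt{A_i}+B_i\ge3(\kappa^2A_iB_i)^{1/3}$. This proves the lower bound.

For the upper bound, fix $c_i>0$. Set $p_{b,i}=\min\{1/K,\ c_i\sigma_{b,i}/\sqrt{\Delta_{b,i}}\}$ when $\Delta_{b,i}>0$, and $p_{b,i}=1/K$ otherwise. Give the remaining mass to a best arm of the block. Then $A_i\le W_i/c_i+KN$ and $B_i\le c_iW_i$. Use $\sqrt{A_i}\le\sqrt{W_i/c_i}+\sqrt{KN}$ and minimize over $c_i$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Unbiasedness is part of Lemma A.2. With $\gamma=\kappa$ and $Q_{0,i}=0$, Lemmas A.2 and A.5 give $N\sqrt{\mathrm{MSE}(i,\pi)}\le q_i+\mathcal E$. Apply Lemma A.5 with $\omega=2\kappa$ to (1):

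$$\frac N{1-\lambda}\mathcal J_N(\pi)\le3\kappa\sum_iq_i+2(R_N^{\mathrm{ALG}})_++C_\lambda K^2H_N\log(eN).$$

Here $\kappa q_i=(9/8)^{1/3}(\kappa W_i)^{2/3}$. Lemma 1 now proves Theorem 1.

For the corollary we use Corollary 8.3 of Auer et al. (2002). It states that, on any fixed array of rewards in $[0,1]$, Exp3.S tuned to $(N,S_0)$ has expected regret at most

$$2\sqrt{e-1}\sqrt{KN(S_0\log(KN)+e)}$$

against every arm sequence with at most $S_0$ constant segments. Conditioning on the array $(D_tY_t)$ shows that this bounds $R_N^{\mathrm{ALG}}$. The chosen step sizes satisfy $H_N\le5K\sqrt{S_0N}$. Substitute both bounds in Theorem 1. ∎

### B.3 Proof of Theorem 2

For $\xi\in(0,1)$ define

$$h(\xi):=\frac{(1-\xi^3)^2}{(1-\xi^2)(1-\xi^4)},\qquad\text{so that }h(\xi)\to\frac98\text{ as }\xi\uparrow1.\tag{8}$$

Choose $\xi$ with $h(\xi)>\rho^3$. Then choose an integer $M$ with

$$\Big(1-\frac{\rho^3}{h(\xi)}\Big)\frac M4>\frac6{1-\xi^2}.\tag{9}$$

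Suppose the theorem fails for one of the two classes. Then, along a sequence $N\to\infty$, there are policies satisfying

$$\mathcal J_N(\pi)\le\rho\mathcal J_N^\star+o(N^{-1/3})\tag{10}$$

uniformly on that class. We will contradict (9).

**Random instances.** For $0\le k\le M$, let $w_k=\xi^{3(M-k)}$ and $\delta_k=w_k-w_{k-1}$, where $w_{-1}=0$. Epoch $k$ consists of the rounds $w_{k-1}N<t\le w_kN$. Draw $\theta_0,\dots,\theta_M$ independently from $\mathrm{Beta}(\sqrt N,\sqrt N)$. Given these, draw independent $\zeta_t\sim\mathrm{Bernoulli}(\theta_j)$ for $t$ in epoch $j$.

In scenario $k$, up to time $w_kN$, arm 2 pays $\zeta_t$ and every other arm pays $1$. After that time all arms pay $1/2$.

Let $\mathcal G=\sigma(\theta,\zeta)$ for the deterministic class, and $\mathcal G=\sigma(\theta)$ for the piecewise identically distributed class. Conditionally on $\mathcal G$, each scenario is an instance of the class. Its targets, MSE, regret and oracle loss are thus $\mathcal G$-measurable random variables satisfying (10). Below, $o_2(1)$ denotes a random variable tending to zero in $L^2$.

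Run all scenarios with the same policy randomness. The number $T_j$ of pulls of arm 2 in epoch $j$ is then the same in all scenarios $k\ge j$. Define

$$n:=(\kappa N)^{2/3},\qquad\beta_j:=\frac{2\sqrt N+1+\mathbb E[T_j\mid\mathcal G]}n,\qquad B_k:=\sum_{j\le k}\beta_j,\qquad A_k:=\sum_{j\le k}\frac{\delta_j^2}{\beta_j}.$$

Let $\phi_k:=2\sqrt{n\,\mathrm{MSE}(2,\pi)}$, computed in scenario $k$ conditionally on $\mathcal G$.

**Oracle loss.** In scenario $k$, every arm has variance at most $w_k/4$, as one sees by centering at $1/2$. Arm 2 has gap $w_k/2+o_2(1)$, and all other gaps are zero. In (2), take $p_2=nw_k^{-1/3}/N$ and split the remaining mass equally. The other arms contribute $O(N^{-1/2})$, and we obtain

$$\frac{2N}{n(1-\lambda)}\mathcal J_N^\star\le3w_k^{2/3}+o_2(1).$$

**Regret.** The regret in scenario $k$ equals

$$\sum_{j\le k}(1-\theta_j)\,\mathbb E[T_j\mid\mathcal G]+\mathbb E\Big[\sum_{j\le k}\ \sum_{t\in\text{epoch }j}\mathbf 1\{I_t=2\}(\theta_j-\zeta_t)\ \Big|\ \mathcal G\Big].$$

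Given $\theta$, the double sum is a martingale, so the second term has $L^2$ norm at most $\sqrt N$. The density of $\theta_j$ is proportional to $(1-4(\theta_j-\frac12)^2)^{\sqrt N-1}$. Hence $\mathbb P(\theta_j>\frac12+N^{-1/8})$ decays faster than every power of $N$. Since $T_j\le N$,

$$\frac2nR_N(\pi)\ge(1-2N^{-1/8})B_k-o_2(1).$$

By (1) and (10),

$$2\phi_k+(1-2N^{-1/8})B_k\le3\rho w_k^{2/3}+o_2(1).$$

Both $\phi_k$ and $B_k$ are nonnegative, so they are bounded in $L^2$. Consequently

$$2\phi_k+B_k\le3\rho w_k^{2/3}+o_2(1).\tag{11}$$

**Estimation error.** In scenario $k$, the target $\bar\mu_2$ is within $O(N^{-1/2})$ in $L^2$ of

$$\vartheta_k:=\frac12+\sum_{j\le k}\delta_j\Big(\theta_j-\frac12\Big).$$

Given the observations and the policy's randomness, the likelihood factors over epochs. The posteriors of $\theta_0,\dots,\theta_k$ are therefore independent Beta distributions. If $\hat\theta_j$ is the posterior mean, the posterior variance is

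$$\frac{1/4-(\hat\theta_j-1/2)^2}{2\sqrt N+1+T_j}.$$

Moreover $\mathbb E(\hat\theta_j-\frac12)^2\le\mathrm{Var}(\theta_j)=O(N^{-1/2})$. Every estimator has mean squared error at least the expected posterior variance. Using this and then Jensen's inequality given $\mathcal G$,

$$4n\,\mathbb E(\hat\mu_2-\vartheta_k)^2\ge n\sum_{j\le k}\delta_j^2\,\mathbb E\frac1{2\sqrt N+1+T_j}-O(n/N)\ge\mathbb EA_k-o(1).$$

Also $2\sqrt n\,\|\hat\mu_2-\vartheta_k\|_2\le\|\phi_k\|_2+o(1)$. Combining these with (11),

$$\mathbb EA_k\le\frac14\,\mathbb E\big(3\rho w_k^{2/3}-B_k\big)_+^2+o(1).\tag{12}$$

**Comparison across scenarios.** Put $y_k:=w_k^{-4/3}\mathbb EA_k$ and $z_k:=w_k^{2/3}\mathbb E[1/B_k]$. For large $N$,

$$y_k\le3,\qquad y_k\le\rho^3z_k+o(1),\qquad z_k\ge\frac14.\tag{13}$$

The first inequality follows from (12) and $9\rho^2/4<3$. The second follows from (12) and the AM–GM bound $B(3a-B)_+^2/4\le a^3$, valid for $a,B>0$. The third follows from Jensen's inequality, (11) and $3\rho<4$.

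For $k\ge1$, Cauchy–Schwarz gives

$$\frac1{B_k}\le\frac{\xi^4}{B_{k-1}}+\frac{(1-\xi^2)^2}{\beta_k}.$$

Substitute $1/\beta_k=(A_k-A_{k-1})/\delta_k^2$, with $\delta_k=(1-\xi^3)w_k$ and $w_{k-1}=\xi^3w_k$. Taking expectations,

$$z_k-\xi^2z_{k-1}\le\frac{(1-\xi^2)^2}{(1-\xi^3)^2}\,(y_k-\xi^4y_{k-1}).$$

Sum over $1\le k\le M$ and divide by $1-\xi^2$. The coefficient on the right is at most one, so

$$\sum_{k=1}^Mz_k\le\frac1{h(\xi)}\sum_{k=1}^My_k+\frac{z_0+y_M}{1-\xi^2}.$$

Since $z_0=y_0$, (13) now implies

$$\Big(1-\frac{\rho^3}{h(\xi)}\Big)\frac M4\le\frac6{1-\xi^2}+o(1).$$

This contradicts (9). ∎

### B.4 Proof of Proposition 1

Let $\epsilon=\frac18\sqrt{S/N}$. Every arm except arm 2 pays $1/2$. On each block, arm 2 is $\mathrm{Bernoulli}(\frac12\pm\epsilon)$, with independent uniform signs across blocks.

Fix a round, and condition on the signs of the other blocks. The two possible laws of the preceding history have Kullback–Leibler divergence at most $16\epsilon^2N/S=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The policy thus pulls an inferior arm in this round with probability at least $1/4$, on average over the signs. Some choice of signs therefore gives $R_N(\pi)\ge N\epsilon/4$, which proves the first bound.

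For the oracle, give the inferior arms of each block total mass $p=S^{-1/3}/2$. Only arm 2 has positive variance, and it always receives mass at least $p$. Hence

$$\mathcal J_N^\star\le\frac1{2\sqrt{Np}}+p\epsilon\le\frac{S^{1/6}}{\sqrt N}.\qquad∎$$

### B.5 Proof of Theorem 3

By (8), choose $\xi\in(0,1)$ with $9/(8h(\xi))\le(1+\varepsilon)^3$. Set

$$\chi:=\sqrt{1-\xi^4},\qquad\gamma:=\frac{\kappa\chi}{1-\xi^2},\qquad\bar q_i:=\Big(\sqrt{\tfrac9{8\gamma}}\,\frac{\bar W_i}{1-\xi^3}\Big)^{2/3},\qquad Q_{0,i}:=\xi^2\bar q_i .$$

Since $W_i\le\bar W_i$, the numbers $q_i$ of Lemma A.5 satisfy $q_i\le\bar q_i$. Therefore $\gamma(q_i-Q_{0,i})\le\kappa\chi\bar q_i$. By Lemma A.2,

$$N\sqrt{\mathrm{MSE}(i,\pi)}\le\sqrt{(\bar q_i+\mathcal E)^2-\xi^4\bar q_i^2}\le\chi\bar q_i+\mathcal E/\chi .$$

Apply Lemma A.5 with $\omega=2\kappa/\chi$ to (1):

$$\frac N{1-\lambda}\mathcal J_N(\pi)\le3\sum_i\kappa\chi\bar q_i+2(R_N^{\mathrm{ALG}})_++C_{\lambda,\varepsilon}K^2H_N\log(eN).$$

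Finally,

$$(\kappa\chi\bar q_i)^3=\frac9{8h(\xi)}(\kappa\bar W_i)^2\le(1+\varepsilon)^3(\kappa\bar W_i)^2,$$

which proves the stated bound. The last assertion of the theorem follows from Lemma 1. ∎
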